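# A threshold for constant inertia in Bregman iterations on reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a strongly coercive convex function on a reflexive Banach space which is bounded, uniformly convex and uniformly smooth on bounded sets. We study the Halpern iteration of a Bregman relatively nonexpansive mapping with constant inertia $\theta\in(0,1)$ and constant relaxation $\alpha$. We identify a number $\alpha_f(\theta)$ such that, under mild conditions on the anchoring weights, the iteration converges strongly for $\alpha<\alpha_f(\theta)$. For $\alpha>\alpha_f(\theta)$ it can be unbounded once one real coordinate is added to the space. We prove that
$$\frac{(1-\theta)^2}{(1+\theta)^2}\le\alpha_f(\theta)\le\frac{(1-\theta)^2}{1-\theta+2\theta^2}.$$
The first inequality is strict exactly when the Bregman distance is symmetric up to a constant factor. The second is an equality exactly when $f$ is quadratic. Above the lower bound, the unanchored iteration diverges even for the resolvent of a skew matrix, in a suitable norm. The convergence criterion also covers multi-step inertia. For strongly convex $f$, it yields a subgradient extragradient method with constant positive inertia.

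**Keywords** Bregman distance · Inertial method · Bregman demigeneralized map · Subgradient extragradient method · Fixed point

**Mathematics Subject Classification** 47H09 · 47J25 · 46B20

## 1 Introduction

Throughout, $E\ne\{0\}$ is a real reflexive Banach space. We call a convex function $f:E\to\mathbb R$ *regular* if it is strongly coercive and is bounded, uniformly convex and uniformly smooth on bounded sets. This is the usual setting for Bregman methods, and it forces $E$ to be superreflexive [6]. The Bregman distance and its *symmetry coefficient* [4] are
$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle,\qquad \operatorname{sym}(f)=\inf_{x\ne y}\frac{D_f(x,y)}{D_f(y,x)}.$$

A map $T:E\to E$ with fixed point set $F(T)\neq\emptyset$ is *$(\eta,0)$-Bregman demigeneralized* if
$$D_f(\bar x,Tx)\le D_f(\bar x,x)+\eta D_f(x,Tx)\qquad(x\in E,\ \bar x\in F(T)).$$
By the three-point identity, this agrees with the definition in [1]. The map is *Bregman relatively nonexpansive* if this holds with $\eta=0$ and $I-T$ is demiclosed at zero, that is, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. Resolvents $(\nabla f+A)^{-1}\nabla f$ of maximal monotone operators with a zero are examples [19].

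Korpelevich [12] introduced the extragradient method for monotone variational inequalities. Censor et al. [8] replaced its second projection by a projection onto a half-space. Kraikaew and Saejung [13] obtained strong convergence by adding a Halpern anchor. Following Polyak [18] and Alvarez and Attouch [2], such methods are often combined with an inertial step:
$$w_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha)w_n+\alpha Tw_n.\tag{1.1}$$
In Hilbert spaces, (1.1) converges weakly when
$$0<\alpha<\alpha_+(\theta):=\frac{(1-\theta)^2}{1-\theta+2\theta^2};$$
see Attouch and Cabot [3] and Maulén et al. [15]. The proofs use the expansion of the squared norm of an affine combination, which is not available in other spaces.

The Banach space results known to us avoid this difficulty in one of three ways. Some let the inertial term tend to zero at a prescribed speed [9]. Some follow the inertial step by a projection onto shrinking sets [21]. Khan et al. [11] and Ali et al. [1] keep a nonvanishing parameter in the subgradient extragradient method, but take
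$$w_n=\nabla f^*\big(\nabla f(x_n)+\sigma_n(\nabla f(x_{n-1})-\nabla f(x_n))\big),\qquad 0<\sigma_n\le\tfrac12.\tag{1.2}$$
This step moves backwards, so Jensen's inequality applies to it.

This leads to the question of how much *forward* inertia a Bregman geometry permits. We consider
$$\begin{cases}w_n=\nabla f^*\big(\nabla f(x_n)+\theta(\nabla f(x_n)-\nabla f(x_{n-1}))\big),\\ x_{n+1}=\nabla f^*\big((1-\alpha)\nabla f(w_n)+\alpha[\gamma_n\nabla f(u)+(1-\gamma_n)\nabla f(Tw_n)]\big),\end{cases}\tag{1.3}$$
under the condition

**(C)** $\{\gamma_n\}\subset(0,1)$ is nonincreasing, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\inf_n\gamma_{n+1}/\gamma_n>0$.

Put $\alpha_-(\theta)=(1-\theta)^2/(1+\theta)^2$.

**Theorem 1.1** *Let $f$ be regular and $0<\theta<1$. The number $\alpha_f=\alpha_f(\theta)$ of Definition 2.3 has the following properties.*

1. *If $0<\alpha<\alpha_f$ and (C) holds, then (1.3) converges strongly to the Bregman projection $P^f_{F(T)}u$, for every Bregman relatively nonexpansive $T$.*
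2. *The function $f(x)+t^2/2$ on $E\oplus\mathbb R$ has the same threshold. If $\alpha>\alpha_f$, then (1.3) is unbounded on this space for some continuous Bregman relatively nonexpansive $T$, some initial data and some weights satisfying (C).*
3. *We have $\alpha_-\le\alpha_f\le\alpha_+$. Moreover, $\alpha_f=\alpha_-$ if and only if $\operatorname{sym}(f)=0$, and $\alpha_f=\alpha_+$ if and only if $f$ is a quadratic polynomial.*

Thus every constant $\theta\in(0,1)$ can be used with every regular $f$. The boundary of the range common to all $f$ is
$$\theta=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},$$
the relation familiar from Nesterov's method [16]. Theorem 3.8 shows that this boundary is already forced by skew matrices in the unanchored iteration. In particular, no positive inertia is safe in all norms for the unrelaxed proximal point method, although every $\theta<1/3$ is safe in Hilbert spaces [2]. We make no claim about rates.

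Our Lyapunov function is the "required supply" of Willems [22]. Related control-theoretic ideas were applied to Euclidean optimization in [14]. The idea of rewriting a multistep formula with negative coefficients as a longer positive average occurs in numerical analysis [10].

## 2 Preliminaries

From now on $f$ is regular and $g=f^*$.

**Lemma 2.1** ([23, Sections 3.5–3.6], [7])

(a) *The function $g$ is regular. The maps $\nabla f$ and $\nabla g$ are mutually inverse, and are bounded and uniformly continuous on bounded sets. Also $D_f(x,y)=D_g(\nabla f(y),\nabla f(x))$.*

(b) *For $a\in E^*$, the convex function $D_g(\cdot,a)$ has bounded sublevel sets, and $D_g(\xi_n,a)\to0$ implies $\xi_n\to a$.*

(c) *For a nonempty closed convex set $C$, the Bregman projection $y=P^f_Cx$ is the unique point of $C$ with $\langle v-y,\nabla f(x)-\nabla f(y)\rangle\le0$ for all $v\in C$.*

In particular, $\operatorname{sym}(f)=\operatorname{sym}(g)$. If $T$ is Bregman relatively nonexpansive, then $F(T)=\bigcap_x\{y:D_f(y,Tx)\le D_f(y,x)\}$ is closed and convex.

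**Lemma 2.2** *Let $g$ be a regular function.*

(a) *If there is $\delta>0$ with $D_g(a+\delta v,a)\le D_g(a-v,a)$ for all $a,v$, then $\operatorname{sym}(g)>0$.*

(b) *The function $\Psi(t)=D_g(a+tv,a)/t$ is nondecreasing for $t>0$. If $\sigma=\operatorname{sym}(g)>0$, then $\Psi(st)\le\max\{s^\sigma,s^{1/\sigma}\}\Psi(t)$ for $s,t>0$.*

*Proof* (a) Put $k(t)=\langle\nabla g(a+tv)-\nabla g(a),v\rangle$, which is nondecreasing. The hypothesis at the point $a+tv$, with the vector $tv$, gives
$$\tfrac{\delta t}2\big(k((1+\tfrac\delta2)t)-k(t)\big)\le D_g(a+(1+\delta)tv,a+tv)\le D_g(a,a+tv)\le tk(t).$$
Iterating, we get $k(1)\le Kk(1/2)$ with $K$ depending only on $\delta$. Hence $D_g(a,a+v)\le k(1)\le 2K D_g(a+v,a)$.

(b) For $v\neq0$ we have $t\Psi'(t)/\Psi(t)=D_g(a,a+tv)/D_g(a+tv,a)$. Integrate this identity. □

We shall treat multi-step inertia as well. Fix $m\ge1$ and real numbers $\theta_j,\mu_j$ for $0\le j<m$. For a sequence $\xi$, write $d_n=\xi_n-\xi_{n-1}$ and
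$$(B\xi)_n=\xi_n+\sum_{j<m}\theta_jd_{n-j},\qquad (R\xi)_n=d_{n+1}-\sum_{j<m}\mu_jd_{n-j},\qquad Q_\alpha=B+\frac1\alpha R.$$
These operators are Laurent polynomials $B(z),R(z),Q_\alpha(z)$ in the forward shift $Z$. We have $B(1)=Q_\alpha(1)=1$ and $z^mR(z)=(z-1)M(z)$, where $M$ is monic of degree $m$. We always assume:

**(H)** All zeros of $M$ lie in the open unit disc, and none is a zero of $z^mB(z)$.

With $\xi_n=\nabla f(x_n)$ and arbitrary $x_{-m},\dots,x_0,u\in E$, the iteration is
$$\nabla f(w_n)=(B\xi)_n,\qquad (Q_\alpha\xi)_n=\gamma_n\nabla f(u)+(1-\gamma_n)\nabla f(Tw_n).\tag{2.1}$$
The second equation determines $\xi_{n+1}$ explicitly. Scheme (1.3) is the case $m=1$, $\theta_0=\mu_0=\theta$. There $M(z)=z-\theta$ and $zB(z)=(1+\theta)z-\theta$, so (H) holds.

**Definition 2.3** A number $\alpha>0$ is *admissible* for $f$ if, for every $N$ and every $N$-periodic sequence $\xi$ in $E^*$,
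$$\sum_{n=1}^Ng((B\xi)_n)\le\sum_{n=1}^Ng((Q_\alpha\xi)_n).\tag{2.2}$$
We let $\alpha_f$ be the supremum of the admissible numbers, or $0$ if there are none.

The function $s\mapsto\sum g((B\xi)_n+s(R\xi)_n)$ is convex and continuous. So the admissible numbers are exactly those with $0<\alpha\le\alpha_f$. We call $\alpha$ *stable* if all zeros of $z^mQ_\alpha(z)$ lie in the open unit disc.

## 3 Main Results

**Lemma 3.1** *Let $\alpha$ be admissible.*

(a) *Inequality (2.2) holds for the function $t^2$ on $\mathbb R$, we have $|B|\le|Q_\alpha|$ on the unit circle, and $\alpha$ is stable. In particular, $\alpha_f<\infty$.*

(b) *If $\xi_n\to a$ as $|n|\to\infty$, then*
$$\sum_{n\in\mathbb Z}D_g((B\xi)_n,a)\le\sum_{n\in\mathbb Z}D_g((Q_\alpha\xi)_n,a).$$

*Proof* Since $B(1)=Q_\alpha(1)=1$, inequality (2.2) is preserved when we translate $g$, add an affine function to it, or restrict it to a line. It is also preserved by mollification on that line.

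(a) We thus obtain a smooth convex function on $\mathbb R$ which is not affine and satisfies (2.2). A second-order expansion at a point where its second derivative is positive gives (2.2) for $t^2$. Apply this to the real and imaginary parts of $z^n$, where $z$ is a root of unity. By density, $|B|\le|Q_\alpha|$ on the circle.

Suppose $0<\alpha'\le\alpha$, $|z|=1$ and $Q_{\alpha'}(z)=0$. Then $B(z)=R(z)=0$, which is impossible by (H) and $B(1)=1$. So the monic polynomial $(z-1)M(z)+\alpha'z^mB(z)$ has no zeros on the circle. For small $\alpha'$, it has $m$ zeros near those of $M$, and its remaining zero is $1-\alpha'/M(1)+o(\alpha')$, where $M(1)>0$. By continuity, its zeros stay inside the circle up to $\alpha'=\alpha$. This bounds its coefficients, and hence bounds $\alpha$.

(b) Replace $\xi_n$ by $a$ for $|n|>K$ and repeat the result with a long period. Apply (2.2) to $D_g(\cdot,a)$. At most $2m+2$ terms on each side straddle a cut, and these tend to zero as $K\to\infty$. □

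**Theorem 3.2** *Let $f$ be regular, let $T:E\to E$ be Bregman relatively nonexpansive, and let $0<\alpha<\alpha_f$. Let $\{x_n\}$ be generated by (2.1).*

(i) *Under (C), $x_n\to P^f_{F(T)}u$ strongly.*

(ii) *If $\gamma_n\equiv0$, then $\{x_n\}$ is bounded and its weak cluster points lie in $F(T)$. If also $\dim E<\infty$, then it converges.*

*Proof* Fix $\bar x\in F(T)$, and put
$$a=\nabla f(\bar x),\quad V=D_g(\cdot,a),\quad \omega=B\xi,\quad \tau=Q_\alpha\xi,\quad \bar Q=Q_{\alpha_f},\quad s=\alpha/\alpha_f\in(0,1).$$
Then $\bar Q\xi=(1-s)\omega+s\tau$. Define
$$\delta_n=(1-s)g(\omega_n)+sg(\tau_n)-g((1-s)\omega_n+s\tau_n)\ge0.$$
With $U=V(\nabla f(u))$, convexity and the assumption on $T$ give
$$V(\tau_n)\le(1-\gamma_n)V(\omega_n)+\gamma_nU.\tag{3.1}$$
The polynomials $z^mB$ and $z^mQ_\alpha$ are coprime. By Bézout's identity, there is $\ell\ge1$ with the following property.

**(O)** Each of $\xi_{n-m}-a,\dots,\xi_n-a$ is a linear combination of the vectors $\omega_k-a$ and $\tau_k-a$, $n\le k\le n+\ell$, with coefficients independent of $n$.

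*Step 1: a Lyapunov function.* For $\mathbf y\in(E^*)^{m+1}$, let
$$S(\mathbf y)=\inf\sum_{n<0}\big[V((\bar Q\zeta)_n)-V((B\zeta)_n)\big].$$
The infimum is over sequences $(\zeta_n)_{n\le0}$ with $(\zeta_{-m},\dots,\zeta_0)=\mathbf y$ and with $\zeta_n=a$ for all sufficiently negative $n$.

Continue such a sequence by requiring $(\bar Q\zeta)_n=a$ for $n\ge0$. Since $\alpha_f$ is stable, $\zeta_n\to a$. By Lemma 3.1(b), the sum above is at least $V((B\zeta)_0)\ge0$, a quantity depending only on $\mathbf y$. On the other hand, the choice $\zeta_n=a$ for $n<-m$ shows that $S$ is bounded on bounded sets and that $S(\mathbf y)\to0$ as $\mathbf y\to(a,\dots,a)$.

Write $S_n=S(\xi_{n-m},\dots,\xi_n)$. The lower bound just proved, and appending $\xi_{n+1}$ to a competing sequence, give
$$V(\omega_n)\le S_n,\qquad S_{n+1}\le S_n+s\big(V(\tau_n)-V(\omega_n)\big)-\delta_n.\tag{3.2}$$

*Step 2: boundedness under (C).* By (3.1) and (3.2),
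$$S_{n+1}\le S_n+s\gamma_n(U-V(\omega_n)).$$
Put $c=\inf\gamma_{n+1}/\gamma_n$ and $K=U(1+\ell c^{-\ell})$. If $V(\omega_k)\le K$ for $n\le k\le n+\ell$, then also $V(\tau_k)\le K$. In that case (O) gives $S_n\le K'$, with $K'$ independent of $n$.

Hence, if $S_n>K'$, there is $k\in[n,n+\ell]$ with $V(\omega_k)>K$, and
$$S_{k+1}\le S_n+s\gamma_n\big(\ell U-c^\ell(K-U)\big)=S_n.$$
We always have $S_{n+1}\le S_n+U$. It follows that $S_n\le\max\{S_0,K'+U\}$ along a sequence of indices with gaps at most $\ell+1$. So $\{S_n\}$ is bounded. By (3.2), (3.1) and (O), so are $\omega$, $\tau$ and $\xi$, and therefore $\{w_n\}$ and $\{Tw_n\}$.

*Step 3: convergence under (C).* Take $\bar x=P^f_{F(T)}u$. The subgradient inequality for $V$ at $\tau_n$ gives
$$V(\tau_n)\le(1-\gamma_n)V(\omega_n)+\gamma_nc_n,\qquad c_n=\langle\nabla g(\tau_n)-\bar x,\nabla f(u)-a\rangle.$$
Define $e_0=0$, $e_{n+1}=(e_n+\delta_n)/2$ and $W_n=S_n+e_n$. Then
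$$W_{n+1}\le W_n-e_{n+1}+s\gamma_n(c_n-V(\omega_n)).\tag{3.3}$$

We claim that for each $\varepsilon>0$ there is $\varepsilon'>0$ such that $W_{n+1}\le W_n-\varepsilon'\gamma_n$ for all large $n$ with $W_n\ge\varepsilon$. Otherwise, along some subsequence, $W_n\ge\varepsilon$ and
$$\limsup\big(e_{n+1}/\gamma_n+sV(\omega_n)-sc_n\big)\le0.\tag{3.4}$$
We argue along this subsequence. Since $c_n$ is bounded, $e_{n+1}\to0$. Thus $\delta_{n-j}\le2^{j+1}e_{n+1}\to0$ for each fixed $j\ge0$. Uniform convexity of $g$ on bounded sets gives $\tau_{n-j}-\omega_{n-j}\to0$.

In particular, $w_n-Tw_n\to0$ and $\nabla g(\tau_n)-w_n\to0$. Demiclosedness and Lemma 2.1(c) yield $\limsup c_n\le0$. Now (3.4) implies $\omega_n\to a$.

The differences satisfy $d_{k+1}=\sum_j\mu_jd_{k-j}+\alpha(\tau_k-\omega_k)$. By (H), there are $K''$ and $\rho\in(0,1)$ with
$$\|d_{k+1}\|\le K''\rho^k+K''\sum_{i=0}^k\rho^i\|\tau_{k-i}-\omega_{k-i}\|.\tag{3.5}$$
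By dominated convergence, $d_{n-j}\to0$ for each fixed $j\ge0$. Hence $(\xi_{n-m},\dots,\xi_n)\to(a,\dots,a)$, and $S_n\to0$. Also $e_n\le2e_{n+1}\to0$. This contradicts $W_n\ge\varepsilon$ and proves the claim.

Since $\sum\gamma_n=\infty$, the claim shows that $W_n<\varepsilon$ infinitely often. Since $W_{n+1}\le W_n+O(\gamma_n)$, it then gives $\limsup W_n\le\varepsilon$. Thus $W_n\to0$. By (3.2), (3.1) and (O), $\xi_n\to a$. This proves (i).

*Step 4: the case $\gamma_n\equiv0$.* Here $S_{n+1}\le S_n-\delta_n$. So all the sequences are bounded and $\tau_n-\omega_n\to0$. By (3.5), $d_n\to0$. Hence $x_n-w_n\to0$ and $w_n-Tw_n\to0$, and weak cluster points are fixed points.

In finite dimensions, choose $\bar x$ to be a cluster point. Then the nonincreasing sequence $S_n$ has a subsequence tending to zero, and we conclude as in Step 3. □

For the converse, we use one coordinate to accumulate the excess produced by a violation of (2.2).

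**Theorem 3.3** *Let $f$ be regular. Suppose that $E^*$ contains a subspace $Y\ni\nabla f(0)$ and a vector $e$ such that, for some $q>1$,*
$$g(\zeta+te)=g(\zeta)+|t|^q/q\qquad(\zeta\in Y,\ t\in\mathbb R).$$
*Suppose that (2.2) fails for a periodic sequence in $Y$. Let $\gamma_n\in[0,1)$ tend to zero, and let $u=0$. Then there is a continuous Bregman relatively nonexpansive $T:E\to E$ with $F(T)=\{0\}$ for which (2.1), started at a suitable index from suitable points, gives $\|x_n\|\to\infty$.*

*Proof* Put $a=\nabla f(0)$, $V=D_g(\cdot,a)=g+f(0)$ and $\varphi(t)=|t|^q/q$. The splitting formula implies $e\notin Y$.

Let $\zeta$ be a periodic sequence in $Y$ for which $c_n=g((Q_\alpha\zeta)_n)-g((B\zeta)_n)$ has mean $-\varepsilon<0$. The only zero of $R$ on the unit circle is $1$. So there is a real periodic sequence $s$ with $(Rs)_n/\alpha=-c_n-\varepsilon$.

Choose $K_n\to\infty$ so slowly that $K_{n+1}-K_n\to0$ and $\gamma_nK_n\to0$. For large $n$, define $t_n>0$ by $\varphi(t_n)=K_n+s_n$. For fixed $j$,
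$$t_{n+j}=(qK_n)^{1/q}\Big(1+\frac{s_{n+j}+o(1)}{qK_n}\Big).$$
Consequently $\varphi((Pt)_n)=K_n+(Ps)_n+o(1)$ for both $P=B$ and $P=Q_\alpha$. By changing the $K_n$ successively by amounts tending to zero, we may assume that the numbers $(Bt)_n$ are distinct.

Set $\xi_n=\zeta_n+t_ne$, $\omega=B\xi$ and $\tau=Q_\alpha\xi$. Then
$$V(\tau_n)-V(\omega_n)=c_n+(Rs)_n/\alpha+o(1)=-\varepsilon+o(1).$$
The vector $\tau_n'=(\tau_n-\gamma_na)/(1-\gamma_n)$ satisfies $V(\tau_n')=V(\tau_n)+O(\gamma_nK_n)$. So $V(\tau_n')<V(\omega_n)$ for all $n$ from some $n_0$ on.

The points $\omega_n$, $n\ge n_0$, are distinct and tend to infinity. Choose disjoint balls about them, of radius at most one, with $V>V(\tau_n')$ on the $n$th ball. Choose continuous functions $\psi_n:E^*\to[0,1]$ supported in these balls, with $\psi_n(\omega_n)=1$. Define
$$\Phi(\xi)=a+\sum_{n\ge n_0}\psi_n(\xi)(\tau_n'-a),\qquad T=\nabla g\circ\Phi\circ\nabla f.$$
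Then $\Phi(a)=a$, and $V(\Phi(\xi))<V(\xi)$ for $\xi\ne a$. The map $T$ is continuous and sends bounded sets into compact sets, so $I-T$ is demiclosed at zero. Finally, $\Phi(\omega_n)=\tau'_n$, so $x_n=\nabla g(\xi_n)$ satisfies (2.1) for $n\ge n_0$. Since $\|\xi_n\|\to\infty$, also $\|x_n\|\to\infty$. □

**Corollary 3.4** *The function $f(x)+t^2/2$ on $E\oplus\mathbb R$ has threshold $\alpha_f$. For $\alpha>\alpha_f$, the conclusion of Theorem 3.3 holds on this space.*

*Proof* Use Lemma 3.1(a), and take $Y=E^*$ and $q=2$. □

We now locate the threshold. Define the *impulse response* $h$ by the expansion $B(z)/Q_\alpha(z)=\sum_{k\ge1}h_kz^{-k}$ at infinity. If $\alpha$ is stable, then $h$ decays geometrically and $\sum h_k=1$.

**Theorem 3.5** *If $\alpha$ is stable and all $h_k\ge0$, then $\alpha$ is admissible for every regular $f$. If $\operatorname{sym}(f)=0$, then no other $\alpha$ is admissible for $f$.*

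*Proof* For stable $\alpha$ and periodic $\xi$, we have $(B\xi)_n=\sum_kh_k(Q_\alpha\xi)_{n-k}$. Jensen's inequality proves the first assertion.

Now let $\alpha$ be admissible, and hence stable. Let $y$ be the real sequence which vanishes for $n\le0$ and satisfies $(Q_\alpha y)_0=1$ and $(Q_\alpha y)_n=0$ for $n\neq0$. Then $y_n\to0$ and $(By)_k=h_k$. Lemma 3.1(b), applied to $\xi_n=a-y_nv$, gives
$$D_g(a-h_kv,a)\le D_g(a-v,a)\qquad(a,v\in E^*).$$
If some $h_k$ is negative, Lemma 2.2(a) gives $\operatorname{sym}(f)>0$. □

In the rest of this section we consider (1.3), with $0<\theta<1$. Put $\beta=\alpha/(1-\theta)$ and
$$G(z)=\alpha\frac{B(z)}{R(z)}=\beta\Big(\frac1{z-1}-\frac{\theta^2}{z-\theta}\Big).\tag{3.6}$$
On the unit circle, $\operatorname{Re}(z-1)^{-1}=-1/2$ and $\sup\operatorname{Re}(z-\theta)^{-1}=(1-\theta)^{-1}$. Therefore
$$\inf_{|z|=1,\ z\ne1}\operatorname{Re}G(z)=-\frac{\alpha}{2\alpha_+}.\tag{3.7}$$
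Also
$$\alpha zQ_\alpha(z)=z^2-(1-\alpha)(1+\theta)z+(1-\alpha)\theta,\tag{3.8}$$
and this polynomial has nonreal zeros exactly when $\alpha_-<\alpha<1$.

**Theorem 3.6** *For (1.3) and regular $f$, we have $\alpha_-\le\alpha_f\le\alpha_+$. The first inequality is an equality if and only if $\operatorname{sym}(f)=0$. The second is an equality if and only if $f$ is a quadratic polynomial.*

*Proof* *The lower bound.* Put $\nu=(1-\theta)/(1+\theta)$. For $0<\alpha<\nu$, let $\kappa=(1-\alpha)\theta/(\nu-\alpha)$. If $\xi$ is periodic, $\omega=B\xi$ and $\tau=Q_\alpha\xi$, then
$$\nu(\xi_n+d_{n+1}/\nu)=\alpha\tau_n+(\nu-\alpha)(\xi_n+\kappa d_n).$$
Put $F_n(t)=g(\xi_n+td_{n+1})$. Apply convexity to the last identity, sum over a period, and use $\sum(F_n(1)-F_n(0))=0$. This gives
$$\begin{aligned}\alpha\sum\big(g(\tau_n)-g(\omega_n)\big)\ge\sum\Big[&\nu F_n(1/\nu)-(\nu-\alpha)F_n(1+\kappa)-\alpha F_n(1+\theta)\\&-(1-\theta-\nu)(F_n(1)-F_n(0))\Big].\end{aligned}$$
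The positive numbers
$$\lambda_1=(\nu-\alpha)(1+\kappa),\qquad\lambda_2=\alpha(1+\theta),\qquad\lambda_3=1-\theta-\nu$$
have sum one. So the bracket vanishes on affine functions, and it equals
$$\Psi_n(1/\nu)-\lambda_1\Psi_n(1+\kappa)-\lambda_2\Psi_n(1+\theta)-\lambda_3\Psi_n(1),$$
where $\Psi_n(t)=D_g(\xi_n+td_{n+1},\xi_n)/t$. For $\alpha=\alpha_-=\nu^2$ we have $1+\kappa=1/\nu>1+\theta$. By Lemma 2.2(b), the bracket is nonnegative, so $\alpha_-$ is admissible.

If $\sigma=\operatorname{sym}(f)>0$, the same lemma shows that $\alpha\in[\nu^2,\nu)$ is admissible whenever
$$\lambda_1(\nu(1+\kappa))^{1/\sigma}+\lambda_2(1-\theta)^\sigma+\lambda_3\nu^\sigma\le1.\tag{3.9}$$
This inequality is strict at $\alpha=\nu^2$. Hence $\alpha_f>\alpha_-$.

If $\alpha_-<\alpha<1$, then by (3.8) the sequence $h$ is a nonzero damped sinusoid and takes negative values. So Theorem 3.5 gives $\alpha_f=\alpha_-$ when $\operatorname{sym}(f)=0$.

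*The upper bound.* On the unit circle, away from $1$, the condition $|B|\le|Q_\alpha|$ is equivalent to $\operatorname{Re}G\ge-1/2$. Lemma 3.1(a) and (3.7) give $\alpha_f\le\alpha_+$. If $f$ is quadratic, so is $g$, and Parseval's identity shows that $\alpha_+$ is admissible.

Conversely, suppose that $\alpha=\alpha_+$ is admissible. Expanding (3.6) gives
$$G(e^x)+\frac12=\frac\beta x\Big(1+\Big(\frac1{12}+\frac{\theta^2}{(1-\theta)^2}\Big)x^2+O(x^3)\Big).$$
Since $Q_\alpha/B=(G+1)/G$ and $1/\beta=1+2\theta^2/(1-\theta)$, it follows that
$$\log\frac{Q_\alpha(e^x)}{B(e^x)}=\frac x\beta-\frac{\theta^2(2-\theta)(1+\theta)}{3\beta(1-\theta)^2}\,x^3+O(x^4).\tag{3.10}$$

Let $F$ be a mollification of the restriction of $g$ to a line. Let $y$ be a smooth $1$-periodic real function, and put $\xi_n=y(n/N)$. For $P=B$ or $P=Q_\alpha$, write $\log P(e^x)=c_1x+c_2x^2+c_3x^3+O(x^4)$. Then
$$\frac1N\sum_{n=1}^NF((P\xi)_n)=\int_0^1F(y)+\frac{c_2}{N^2}\int_0^1F'(y)y''+\frac{c_3}{N^3}\int_0^1F'(y)y'''+O(N^{-4}).$$
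Indeed, the Riemann sum of a smooth periodic function agrees with its integral to this order. Translating the variable by $c_1/N$ and applying Taylor's formula gives the expansion.

By (3.10), the two values of $c_2$ agree and the two values of $c_3$ differ. Hence (2.2) forces $\int F'(y)y'''\le0$ for every $y$. Reversing time gives equality. Integrating by parts, we obtain $\int F'''(y)(y')^3=0$. Take $y=c+\varepsilon y_0$ with $\int(y_0')^3\ne0$, and let $\varepsilon\to0$. This shows that $F'''=0$.

Thus the continuous function $g$ has degree at most two on every line, and so it is a quadratic polynomial. Then $\nabla g$ and its inverse $\nabla f$ are affine, and $f$ is quadratic. □

Theorem 1.1 follows from Theorem 3.2, Corollary 3.4 and Theorem 3.6.

The map in Theorem 3.3 was built around a chosen orbit. We next show that linear monotone operators already force the bound $\alpha_-$.

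**Lemma 3.7** *Let $\alpha_-<\alpha\le1$ and $\alpha\theta^2\le(1-\theta)^2$. There is a summable real sequence $(y_n)_{n\in\mathbb Z}$ such that $v=Ry/\alpha$ is odd and finitely supported, and $\tau=Q_\alpha y$ satisfies $\tau_0>\sup_{n\ne0}|\tau_n|$.*

*Proof* Put $G_j=\beta(1-\theta^{j+1})$ for $j\ge1$, and $G_j=0$ for $j\le0$. If $y$ vanishes for very negative indices, then (3.6) gives
$$\omega_n:=(By)_n=\sum_kG_{n-k}v_k,\qquad\tau_n=\omega_n+v_n.$$

First let $\tau$ be the unit step starting at time $0$, and denote the resulting $v_j$ by $r_j$. Some $r_j$ is negative: for $\alpha<1$ this follows from (3.8), and for $\alpha=1$ we have $r_1=-\theta$. Let $K\ge1$ be the first such index. Then $0\le r_j\le1$ for $j<K$.

Choose $t\in[0,1)$ with $tr_K+(1-t)r_{K-1}=0$. For $1\le k\le K$, put
$$a_k=tr_{K-k}+(1-t)r_{K-1-k}\in[0,1],\qquad v_{-k}=a_k,\qquad v_k=-a_k.$$
Let all other $v_n$ vanish. The corresponding $y$ decays geometrically, since $\sum v_n=0$. By superposition, $\tau_{-K}=t$ and $\tau_n=1$ for $-K<n\le0$. Moreover,
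$$\omega_n=\sum_{k=1}^Ka_k(G_{n+k}-G_{n-k}),\qquad\omega_0=\sum_{k=1}^Ka_kG_k=1.$$
For $n\ge1$ we have $\omega_n>0$, so $\tau_n>-1$. We show that $\tau_n<1$.

- Let $1\le n<K$. The sequence $(G_j)_{j\ge0}$ is strictly concave, so $G_{n+k}-G_{n-k}+G_{k-n}<2G_k$. Hence $\omega_n+\omega_{-n}<2$, and $\tau_n=\omega_n+\omega_{-n}-1<1$.
- Let $n\ge K$ and $\beta\le1$. The coefficient of $a_k$ in $\tau_n$ is less than $\beta\theta^{n-k+1}$ if $k<n$, and is $G_{2k}-1<0$ if $k=n$. Thus $\tau_n<\beta\theta^2/(1-\theta)\le1$.
- Let $n\ge K$ and $\beta>1$. The hypothesis gives $\theta^2<1-\theta$, so $\theta<4/5$. Since $\alpha\le1$, the coefficient of $a_k$ is at most $\beta\theta(1-\theta^{2k})$. This is less than $G_k$, because $\theta(1+\theta^k-\theta^{2k})\le5\theta/4<1$. Thus $\tau_n<\omega_0=1$.

Since $\tau_n\to0$, we have $\sup_{n\ge1}|\tau_n|<1$. Now increase $t$ slightly. This inequality persists, the values $\tau_n$ for $n<0$ remain in $[0,1]$, and $\tau_0=1-tr_K-(1-t)r_{K-1}$ becomes larger than $1$. □

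**Theorem 3.8** *Let $0<\theta<1$ and $\alpha_-(\theta)<\alpha\le1$. There are an integer $N$, a norm on $\mathbb R^N$ for which $f=\frac12\|\cdot\|^2$ is regular and strongly convex, and a skew-symmetric matrix $A$, with the following property. Scheme (1.3), with $\gamma_n\equiv0$ and $T=(\nabla f+A)^{-1}\nabla f$, has an orbit which grows geometrically.*

*Proof* *Case 1: $\alpha\theta^2>(1-\theta)^2$.* Then $\alpha>2\alpha_+$, so by (3.7) we have $\operatorname{Re}G<-1$ on an arc of the unit circle. Since $G(\infty)=0$, infinitely many $z$ with $|z|>1$ satisfy $\operatorname{Re}G(z)=-1$. Choose one with $G(z)=-1+i/s$, where $s\in\mathbb R\setminus\{0\}$.

In the Euclidean plane $\mathbb C$, take $Ax=isx$ and $x_n=z^n$. Then $Bx=(1+is)Q_\alpha x$, which is (1.3).

*Case 2: $\alpha\theta^2\le(1-\theta)^2$.* Periodize the sequences $y$ and $v$ of Lemma 3.7 with a long period $N$, and subtract the mean from $y$. The sequence $v$ remains odd, and $Ry=\alpha v$. By summability, $(Q_\alpha y)_0>|(Q_\alpha y)_n|$ for $n\not\equiv0\pmod N$.

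For $\rho>1$, let $y^\rho$ be the $N$-periodic solution of $R(\rho Z)y^\rho=\alpha v$. It has mean zero, and comparison of Fourier coefficients shows that $y^\rho\to y$ as $\rho\downarrow1$. Fix $\rho$ close to $1$, and multiply $y^\rho$ and $v$ by a constant. We may then assume that $t=Q_\alpha(\rho Z)y^\rho$ satisfies
$$t_0=1,\qquad|t_n|<c<1\quad(n\not\equiv0).$$

Index the coordinates of $\mathbb R^N$ modulo $N$, with unit vectors $e_n$ and Euclidean norm $|\cdot|$. Define
$$\xi_n(k)=\rho^ny^\rho_{n-k},\qquad P_n(k)=t_{n-k},\qquad A_{kn}=-v_{n-k}.$$
Then $A$ is skew-symmetric, and
$$(Q_\alpha\xi)_n=\rho^nP_n,\qquad(B\xi)_n=\rho^n(P_n+Ae_n).\tag{3.11}$$
It remains to find a norm with $\nabla g(P_n)=e_n$.

Let $\chi$ be a smooth even convex function vanishing exactly on $[-c,c]$, with $\chi(1)=1$. For small $\varepsilon>0$, choose $s\in(c,1)$ with $\chi(s)=1-\varepsilon|P_0|^2$. Put $b=2\varepsilon/\chi'(s)$ and
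$$\ell_n=(s+b|P_0|^2)e_n-bP_n,\qquad\Phi(\xi)=\varepsilon|\xi|^2+\sum_{n=1}^N\chi(\langle\ell_n,\xi\rangle).$$
We have $\langle\ell_n,P_n\rangle=s$. Since $\ell_n\to e_n$ as $\varepsilon\to0$, we may also assume that $|\langle\ell_k,P_n\rangle|<c$ for $k\not\equiv n$. Thus $\Phi(P_n)=1$, and $\nabla\Phi(P_n)$ is a positive multiple of $e_n$.

Take $\{\Phi\le1\}$ as the dual unit ball. It is symmetric, and its boundary is smooth with positive curvature. So $f$ is regular and strongly convex. As $\langle e_n,P_n\rangle=1$, we have $\nabla g(P_n)=e_n$. By homogeneity, (3.11) says that $x_n=\nabla g(\xi_n)$ satisfies (1.3). Finally, $\|x_n\|/\rho^n$ is positive and periodic. □

## 4 Applications

We first return to the problem of [1], with forward inertia in place of (1.2). The proof in [1] uses strong convexity and demiclosedness, and we state both as hypotheses. Write
$$VI(C,A)=\{x\in C:\langle v-x,Ax\rangle\ge0\text{ for all }v\in C\}.$$

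**Theorem 4.1** *Let $f$ be regular, with $D_f(x,y)\ge\frac\kappa2\|x-y\|^2$ for some $\kappa>0$. Let $C\subset E$ be closed and convex, and let $A:E\to E^*$ be monotone and $L$-Lipschitz. Let $U:E\to E$ be $(\eta,0)$-Bregman demigeneralized with $\eta\le0$, and let $I-U$ be demiclosed at zero. Suppose that $\Omega=F(U)\cap VI(C,A)\ne\emptyset$. For $x_{-1},x_0,u\in E$, define*
$$\begin{cases}
w_n=\nabla f^*\big(\nabla f(x_n)+\theta(\nabla f(x_n)-\nabla f(x_{n-1}))\big),\\
y_n=P_C^f\nabla f^*(\nabla f(w_n)-\lambda Aw_n),\\
H_n=\{x:\langle x-y_n,\nabla f(w_n)-\lambda Aw_n-\nabla f(y_n)\rangle\le0\},\\
z_n=P^f_{H_n}\nabla f^*(\nabla f(w_n)-\lambda Ay_n),\\
x_{n+1}=\nabla f^*\big((1-\alpha)\nabla f(w_n)+\alpha[\gamma_n\nabla f(u)+(1-\gamma_n)\nabla f(Uz_n)]\big).
\end{cases}$$
*If $0<\lambda<\kappa/L$, $0<\theta<1$, $0<\alpha<\alpha_f(\theta)$ and (C) holds, then $x_n\to P^f_\Omega u$ strongly. In particular, any $\alpha\in(0,\alpha_-(\theta))$ may be used.*

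*Proof* For $w\in E$, let $y$ and $z$ be given by the three middle lines, and put $Tw=Uz$. Let $\bar x\in\Omega$. The half-space contains $C$, and monotonicity gives $\langle\bar x-y,Ay\rangle\le0$. As in [1], Lemma 2.1(c) and the three-point identity yield
$$\begin{aligned}D_f(\bar x,Tw)\le D_f(\bar x,z)&\le D_f(\bar x,w)-D_f(z,w)+\lambda\langle y-z,Ay\rangle\\
&\le D_f(\bar x,w)-D_f(z,y)-D_f(y,w)+\lambda\langle z-y,Aw-Ay\rangle\\
&\le D_f(\bar x,w)-(1-\lambda L/\kappa)\big(D_f(z,y)+D_f(y,w)\big).\end{aligned}$$
Taking $w=\bar x$ shows that $\Omega\subset F(T)$.

Let $w^k\rightharpoonup x$ and $w^k-Tw^k\to0$. Then $D_f(\bar x,w^k)-D_f(\bar x,Tw^k)\to0$. Hence $y^k-w^k$, $z^k-y^k$ and $z^k-Uz^k$ tend to zero, and $x\in C\cap F(U)$. For $v\in C$, the projection inequality at $y^k$ gives
$$\langle v-x,Av\rangle\ge\liminf_k\langle v-y^k,Ay^k\rangle\ge0.$$
By Minty's lemma, $x\in VI(C,A)$. So $T$ is Bregman relatively nonexpansive with $F(T)=\Omega$, and Theorem 3.2 applies. □

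In $L_p$ no extra coordinate is needed, and the threshold is given by the norm of a convolution operator.

**Theorem 4.2** *Let $E=L_p(\mu)$ have dimension at least two, where $1<p<\infty$, and let $f=\|\cdot\|^p/p$.*

(i) *For (2.1), $\alpha$ is admissible if and only if it is stable and convolution with $h$ is a contraction on $\ell_p(\mathbb Z)$. For $\alpha>\alpha_f$, the conclusion of Theorem 3.3 holds in $E$ itself.*

(ii) *For (1.3) with $0<\theta<1$ and $p\ne2$, we have $\alpha_-<\alpha_f<\alpha_+$. Moreover, $\alpha_f\to\alpha_-$ as $p\to1$ or $p\to\infty$.*

*Proof* (i) Let $q$ be the conjugate exponent. By integration, (2.2) is equivalent to its scalar version for $|t|^q$. If it holds, Lemma 3.1(b) gives $\|h*\tau\|_q\le\|\tau\|_q$ for finitely supported real $\tau$. Conversely, for stable $\alpha$, this estimate gives (2.2) when applied to many periods of a periodic sequence. By duality and reflection, convolution with $h$ has the same norm on $\ell_p$ and $\ell_q$.

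For the divergence statement, take two disjointly supported unit vectors in $E^*$. Let one span $Y$, and let the other be $e$.

(ii) For the scalar function $|t|^p/p$, the ratio $D(s,t)/D(t,s)$ is positive, continuous and homogeneous of degree zero off the diagonal. It tends to $1$ at nonzero points of the diagonal. Compactness and integration give $\operatorname{sym}(f)>0$, so Theorem 3.6 gives both strict inequalities.

For $\alpha_-<\alpha<1$ we have $\|h\|_1>1$. The convolution norm is at least $\|h\|_{\min\{p,q\}}$, which exceeds $1$ when $\min\{p,q\}$ is close to $1$. □

The next proof adapts Stein's interpolation argument for diffusion semigroups [20]. It covers $L_p$ and the Schatten classes $S_p$ for $1<p<\infty$, and their closed subspaces, with their usual norms.

**Theorem 4.3** *Let $E$ be a nonzero closed real subspace of a complex interpolation space $[X,H]_s$, where $H$ is a Hilbert space and $0<s<1$. Then $f=\frac12\|\cdot\|^2$ satisfies $\alpha_f(\theta)>\alpha_-(\theta)$ for every $\theta\in(0,1)$.*

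*Proof* Such spaces are uniformly convex and uniformly smooth [17], so $f$ is regular. Let $P$ be the expectation operator on a two-point probability space. The operator $P+w(I-P)$ is a contraction on $L_2(X)$ for $0\le w\le1$, and on $L_2(H)$ for $|w|\le1$.

The function $w(z)=-\tan^2(\pi z/4)$ is bounded and analytic on the strip $0\le\operatorname{Re}z\le1$. It maps the left edge into $[0,1]$ and the right edge into the unit circle. Also $[L_2(X),L_2(H)]_s=L_2([X,H]_s)$ isometrically [5, Theorem 5.1.2]. By interpolation, $P-\delta(I-P)$ is a contraction on $L_2(E)$, where $\delta=\tan^2(\pi s/4)$.

Apply this to the variable equal to $x-v$ with probability $\varepsilon$, and to $x+\varepsilon v/(1-\varepsilon)$ otherwise. Subtracting $f(x)$, dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain $D_f(x+\delta v,x)\le D_f(x-v,x)$. Lemma 2.2(a) and Theorem 3.6 complete the proof. □

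## 5 Numerical example

Table 1 gives exact values of the two bounds in Theorem 3.6.

**Table 1** Bounds on the relaxation threshold

| $\theta$ | $1/10$ | $1/3$ | $1/2$ | $9/10$ |
|---|---|---|---|---|
| $\alpha_-(\theta)$ | $81/121$ | $1/4$ | $1/9$ | $1/361$ |
| $\alpha_+(\theta)$ | $81/92$ | $1/2$ | $1/4$ | $1/172$ |

Take $E=\mathbb R^2$ and $\theta=1/3$. In each of the following cases, Theorem 3.3 applies in $E$ itself when $\alpha>\alpha_f$.

**Case 1.** For $f(s,t)=(s^2+t^2)/2$, the threshold is $1/2$.

**Case 2.** Let $f(s,t)=\cosh s+t^2/2$, which is analytic and strongly convex. As $s\to\infty$,
$$\frac{D_f((s,0),0)}{D_f(0,(s,0))}=\frac{\cosh s-1}{1-\cosh s+s\sinh s}\to0.$$
So the threshold is exactly $1/4$. For example, $\alpha=2/5$ always gives convergence in Case 1 under (C), but can give unbounded iterates here. Its impulse response begins, to four decimals,
$$0.5333,\quad0.2933,\quad0.1280,\quad0.0437,\quad0.0094,\quad-0.0012.$$
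By Theorem 3.5, the small negative sixth term is enough to destroy admissibility.

**Case 3.** Let $f(s,t)=(s^4+t^4)/4$. Then
$$\operatorname{sym}(f)=\min_{(s,t)\neq0}\frac{s^2+2st+3t^2}{3s^2+2st+t^2}=2-\sqrt3.$$
At $\alpha=0.27$, the left side of (3.9) is less than $0.527+0.323+0.139<1$. Hence $0.27<\alpha_f<1/2$.

## References

1. Ali, B., Ugwunnadi, G.C., Lawan, M.S., Khan, A.R.: Modified inertial subgradient extragradient method in reflexive Banach spaces. Bol. Soc. Mat. Mex. **27**, 30 (2021)
2. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
3. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
4. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
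5. Bergh, J., Löfström, J.: Interpolation Spaces. Springer, Berlin (1976)
6. Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Am. Math. Soc. **137**, 1081–1091 (2009)
7. Butnariu, D., Resmerita, E.: Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces. Abstr. Appl. Anal. **2006**, 84919 (2006)
8. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
9. Cholamjiak, P., Shehu, Y.: Inertial forward-backward splitting method in Banach spaces with application to compressed sensing. Appl. Math. **64**, 409–435 (2019)
10. Hundsdorfer, W., Ruuth, S.J., Spiteri, R.J.: Monotonicity-preserving linear multistep methods. SIAM J. Numer. Anal. **41**, 605–623 (2003)
11. Khan, A.R., Ugwunnadi, G.C., Makukula, Z.G., Abbas, M.: Strong convergence of inertial subgradient extragradient method for solving variational inequality in Banach space. Carpathian J. Math. **35**, 327–338 (2019)
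12. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Ekonom. i Mat. Metody **12**, 747–756 (1976)
13. Kraikaew, R., Saejung, S.: Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **163**, 399–412 (2014)
14. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
15. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. Set-Valued Var. Anal. **32**, 10 (2024)
16. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
17. Pisier, G.: Some applications of the complex interpolation method to Banach lattices. J. Analyse Math. **35**, 264–281 (1979)
18. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**, 1–17 (1964)
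19. Reich, S., Sabach, S.: Two strong convergence theorems for a proximal method in reflexive Banach spaces. Numer. Funct. Anal. Optim. **31**, 22–44 (2010)
20. Stein, E.M.: Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton University Press, Princeton (1970)
21. Uba, M.O.: Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings. arXiv:2606.00528 (2026)
22. Willems, J.C.: Dissipative dynamical systems, Part I: General theory. Arch. Ration. Mech. Anal. **45**, 321–351 (1972)
23. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
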